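# Rounds and Features in Locally Private Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of interaction are needed to test label-invariant hypotheses about a contingency table under pure $\epsilon$-local differential privacy, with $\epsilon\le1$. First, for $T\times T$ tables, we embed query-model property testing into this setting in a way that tracks the number of rounds. As a result, for every $r\le\sqrt T$ there is a label-invariant hypothesis that, at constant distance, takes $\tilde O(rT^2/\epsilon^2)$ users with $r+1$ rounds and $\tilde\Omega(T^4/(r^3\epsilon^2))$ users with $r$ rounds. We then turn to $T\times k$ tables with $k$ fixed and show that the hierarchy collapses. For every hypothesis invariant under relabeling the rows, two rounds match any fully interactive tester, at the price of raising the distance from $\alpha$ to $\alpha+\delta$ and multiplying the number of users by $\delta^{-2}\,\mathrm{polylog}(T/\delta)$. With the same slack, we characterize the sample complexity by a moment-matching condition.

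## 1 Introduction

In the local model of differential privacy, each user randomizes her own datum before the analyst sees it. Sheffet [She18] studied hypothesis testing in this model. He compared two ways of collecting signals, for identity and for independence of features, and found that the choice changes the sample complexity polynomially.

Behind this comparison lies a general question: how elaborate must a scheme be in order to be nearly optimal for a whole class of hypotheses? We study this question for the number of rounds, and for hypotheses that, like independence, ignore the names of the categories. With one large feature two rounds suffice. With two large features no bounded number of rounds does.

### 1.1 Background: Signaling in Rounds

Each of $n$ users has a type drawn independently from a distribution $p$ on a finite set $\mathcal X$. In each round, every user may send a signal from a countable set. The signal depends on her type, her private coins, the public coins and all earlier rounds. For every value of the public coins, the whole transcript must be $\epsilon$-differentially private in each user's type. Our lower bounds allow a user to speak in every round, while our protocols hear from each user once.

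A tester for a set $H$ of distributions at distance $\alpha$ accepts every $p\in H$ and rejects every $p$ with $d_{\rm TV}(p,H)\ge\alpha$, each with probability at least $2/3$. Let $N_r(H,\alpha)$ be the least number of users of an $r$-round tester. Let $N_\infty=\inf_rN_r$ be the fully interactive complexity.

When types have two features, $p$ is a table. We call $H$ *row-invariant* if it is closed under permuting rows, and *label-invariant* if it is also closed under permuting columns.

### 1.2 Our Contribution and Organization

Section 3 treats $T\times T$ tables. Theorem 2 turns any property of strings of length $\tilde\Theta(T^2)$ into a label-invariant hypothesis, so that $r$ rounds of queries correspond to $r+1$ private rounds. This gives a strict hierarchy (Theorem 4): for each $r\le\sqrt T$, some $H$ satisfies, at a constant distance,

$$N_{r+1}=\tilde O(rT^2/\epsilon^2),\qquad N_r=\tilde\Omega\big(T^4/(r^3\epsilon^2)\big).$$

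One round with $O(T^4/\epsilon^2)$ users learns the entire table [She18]. So for constant $r$, losing a single round makes testing essentially as hard as learning. The gap remains polynomial up to $r=T^{0.49}$.

Section 4 treats $T\times k$ tables with $k$ fixed. This covers one large feature together with a constant number of constant-size features. For every row-invariant $H$ and $0<\delta\le\alpha$, Theorem 5 gives

$$N_2(H,\alpha+\delta)\le\delta^{-2}\,\mathrm{polylog}(T/\delta)\cdot N_\infty(H,\alpha).$$

It bounds both sides by one explicit quantity. The main tool is a screening lemma (Lemma 7), which shows that the spread among light rows hides planted rows from any interactive protocol.

All results concern the number of users. We make no claim about running time.

### 1.3 Related Work

Optimal non-interactive rates for identity and independence appear in [ACFT19, ACFST21]. Sequential interaction does not beat public coins for uniformity [AJM20, BB20, ACLST22]. Separations by interaction are known for learning [KLNRS08, DF19] and for promise problems such as pointer chasing [JMNR19, JMR20]. In our hierarchy the hypothesis must be label-invariant and *every* far distribution must be rejected.

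Canonne and Gur [CG17] proved an adaptivity hierarchy in the query model. Lemma 3 is a variant of their theorem, which we prove to get the parameters we need. Composing with a gadget follows the idea of query-to-communication lifting [GPW17].

Theorem 5 is in the spirit of Valiant's canonical tester [Val11] for non-private symmetric properties. Using first-round estimates as second-round queries comes from work on quadratic functionals and power sums [BRS20, BI21]. Issartel [Iss26] gave moment-matching lower bounds for additive functionals of one feature, under non-interactive and sequential protocols. Our lower bound treats arbitrary invariant hypotheses, vector-valued rows and full interaction, and it determines how inexact the matching may be.

The duplicated variables and the Gaussian Fourier representation in Lemma 7 are borrowed from statistical mechanics [Gin70, BF80].

## 2 Preliminaries, Notation and Background

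**Notation.** Throughout, $\epsilon\le1$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log T$. We write $\|v\|_M^2=v^{\mathsf T}Mv$ and $y^a=\prod_jy_j^{a_j}$, and $\delta_y$ is the point mass at $y$.

**Two mechanisms.** For a public function $f$, randomized rounding and randomized response give an unbiased estimate of $\langle f,p\rangle$ from one user. It is bounded by $O(\|f\|_\infty/\epsilon)$.

The mechanism of [BNST17], as analyzed in [She18], gives an unbiased estimate of the whole vector $p$ from one user. Its entries are $O(1/\epsilon)$ and its covariance is at most $O(\epsilon^{-2})I$.

**Likelihoods.** Let $\tau$ denote a transcript, including the public coins, and let $d\tau$ be its law when types are uniform. Given the types, the probability of $\tau$ is a product of one factor per user. Dividing each factor by its average over $\mathcal X$ shows that the density of $\tau$ under $z$ is

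$$P_\tau(z)=\prod_{j=1}^n\big(1+\langle a_j,z\rangle\big).$$

Here $a_j=a_j(\tau)$ sums to zero and, by privacy, has entries in $[e^{-\epsilon}-1,e^\epsilon-1]\subset[-2\epsilon,2\epsilon]$.

We use this formula for all real and complex $z$. Adding a constant vector to $z$ does not change it, so multilinearity gives $\int P_\tau(z)\,d\tau=1$ for every $z$. Let $A(z)$ be the integral over accepting transcripts, which is a polynomial in $z$.

Let $\mathcal D$ be the set of real vectors within $L_1$-distance $1/10$ of the simplex. On $\mathcal D$ every factor lies in $[1/6,3]$, so $P_\tau(z)$ is a probability density even if $z$ has negative entries.

**Lemma 1.** *For $z,z'\in\mathcal D$ and real $h$,*

$$|P_\tau(z+ih)|\le P_\tau(z)\,e^{18\sum_j\langle a_j,h\rangle^2},\qquad |A(z)-A(z')|\le12\epsilon\sqrt n\,\|z-z'\|_1 .$$

*Proof.* For the first bound, apply $|x+iy|\le xe^{y^2/2x^2}$ to each factor. For the second, differentiate along the segment from $z$ to $z'$:

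$$P'^2/P-P''=-P(\log P)''\le144n\epsilon^2\|z-z'\|_1^2\,P.$$

Now use $\int P''=0$ and $\int|P'|\le(\int P'^2/P)^{1/2}$. ∎

**Miscellaneous.** Besides the Chernoff, Hoeffding and Khintchine inequalities and the Schur product theorem, we use the following facts.

- *Markov.* A polynomial of degree $L$ satisfies $\sup|f'|\le L^2\sup|f|$ on $[-1,1]$.
- *Steinitz* [GS80]. Vectors of norm at most 1 that sum to zero in a $d$-dimensional normed space can be ordered so that all partial sums have norm at most $d$.
- *Prékopa–Leindler.* If $f_1(y+u)f_2(y-u)\le f(y)^2$ for all $y,u$, with all three functions nonnegative, then $\int f_1\int f_2\le(\int f)^2$.
- *Brascamp–Lieb* [BL76]. For a density $e^{-U}$ on a convex set with $\nabla^2U\succeq M\succ0$, we have $\mathrm{Var}f\le \mathrm E\|\nabla f\|_{M^{-1}}^2$.
- *Adapted matrix Chernoff* (from the trace supermartingale of [Tro11]). For adapted $d\times d$ matrices $0\preceq X_l\preceq I$, with probability at least $1-de^{-t}$ we have $\sum X_l\succeq\frac12\sum\mathrm E[X_l\mid\text{past}]-tI$.

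## 3 Two Large Features

In this section $\mathcal X=[T]\times[T]$ with $T$ large, and $L=\lceil C_0\log T\rceil$ for a large constant $C_0$. Let $s$ be the largest power of two not exceeding $T/8$. Put

$$\ell=L^3,\qquad W=\lfloor s^2/8\ell\rfloor,\qquad D=W\ell.$$

We consider strings of $W$ symbols, each of $L^2$ bits. For a nonempty set $\mathcal P$ of strings, let $Q_r(\mathcal P,\gamma)$ be the least number of queries, made in $r$ batches, that distinguishes $\mathcal P$ from strings at relative Hamming distance at least $\gamma$ from it.

**The encoding.** Claim 9 assigns to each symbol a *gadget*, which is a distribution on $\{\pm1\}^\ell$ under which any $L$ coordinates are uniform. Words supported by gadgets of different symbols differ in at least $\ell/4$ places. A vector $u\in\{\pm1\}^D$ *encodes* a string $w$ if its $j$th block is a word for $w_j$, for every $j$.

A *table for $u$* has three disjoint parts and is zero elsewhere.

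1. **Labels.** For $i\le\lceil\log_2T\rceil$, cell $(i,i)$ has mass $i/L^4$. Every other row writes its index in binary in these columns, using masses $0$ and $1/(L^2T)$. Every other column does the same in these rows.

2. **Fourier part.** This is an $s\times2s$ subtable with cells $(x,y,\pm)$. Fix distinct Walsh characters $\chi_1,\dots,\chi_D$ of $[s]^2$ whose row factors are nontrivial, and put $\theta=s^{-1}\sum_iu_i\chi_i$. We require
$$p(x,y,+)-p(x,y,-)=\theta(x,y)/(L^3s^2).$$
The part has total mass $1/L$ and no cell exceeds $1/T$. This is always feasible, since $|\theta|\le s$ and $\sum|\theta|\le s^2$.

3. **Plain part.** Claim 9 gives a set $\Xi$ of $2D$ cells inside an $s\times s$ subtable, which we split into pairs. Pair $i$ has masses $\beta(1\pm u_i/2)/2D$, where $\beta=1-O(1/L)$ is the remaining mass.

Let $H_{\mathcal P}$ consist of all relabelings of all tables for encodings of strings in $\mathcal P$. The plain part carries the distance, and the Fourier part lets a protocol read a chosen bit cheaply.

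**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every constant $\gamma\in(0,1/10]$, all large $T$, every $\mathcal P$, and $0\le r\le T^2$.*

*(a) If $r\ge1$, then $N_{r+1}(H_{\mathcal P},C\gamma)=\tilde O\big(T^2(1+Q_r(\mathcal P,\gamma))/\epsilon^2\big)$.*

*(b) If $N_{r+1}(H_{\mathcal P},c\gamma)\le n\le T^4/(L^8\epsilon^2)$, then $Q_r(\mathcal P,\gamma)=O(rL^3n\epsilon^2/T^2)$.*

*Proof of (a).* Let $q$ be the unknown table. In round one, estimate every cell to within $1/(L^3T)$, using $\tilde O(T^2/\epsilon^2)$ users. If $q\in H_{\mathcal P}$, this recovers the labels. If decoding fails, fix any labeling. In the chosen labeling, define

$$\tilde u_i=L^3s\sum_{x,y}\chi_i(x,y)\big(q(x,y,+)-q(x,y,-)\big).$$

For a table for $u$ we have $\tilde u=u$. Each $\tilde u_i$ can be estimated to within $\gamma$, with failure probability $T^{-10}$, from $\tilde O(T^2/\epsilon^2)$ users.

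Call a block *good* if $\tilde u$ is entrywise within $3\gamma$ of a gadget word there. Let $w$ be the string of the corresponding symbols, arbitrary on bad blocks. To query a block, estimate its coordinates and reject unless they are within $2\gamma$ of a gadget word. If we do not reject, the block is good and we learn its symbol.

In the remaining $r$ rounds, run three tests in parallel, each with error at most $1/20$.

1. Run the query tester for $\mathcal P$ on $w$.
2. Query $O(1/\gamma)$ random blocks.
3. Let $e\in\mathbb R^\Xi$ be $q|_\Xi$ minus the plain part predicted by $\tilde u$. Distinguish $e=0$ from $\|e\|_2>\gamma/\sqrt D$.

For the third test, draw uniform signs $f\in\{\pm1\}^\Xi$. By the Paley–Zygmund inequality, $|\langle f,e\rangle|\ge\|e\|_2/2$ with probability at least $3/16$. Also, $\langle f,e\rangle$ is an affine function of $q$ whose coefficients are all $O(L^4)$ with high probability, by Hoeffding's inequality. So constantly many estimates, each using $\tilde O(T^2/\epsilon^2)$ users, suffice.

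Members of $H_{\mathcal P}$ pass all three tests. Conversely, $q$ is rejected unless three conditions hold: $w$ is $\gamma$-close to some $w'\in\mathcal P$, at most $\gamma W$ blocks are bad, and $\|e\|_1\le2\gamma$. In that case, choose an encoding of $w'$ that agrees with the rounding of $\tilde u$ on all but $2\gamma W$ blocks. A table $p$ for it satisfies

$$d_{\rm TV}(p,q)=\sum(p-q)_+=O(\gamma+1/L).\qquad∎$$

*Proof of (b).* Reduce the tester's error to $1/10$ by constantly many parallel repetitions. Given a string $w$, draw the blocks of $u$ independently from their gadgets. Let $z(u)$ be the table with Fourier cells $(1\pm\theta/L^2)/(2Ls^2)$, relabeled uniformly at random.

By Hoeffding's inequality, $\|\theta\|_\infty\le L^2$ with probability $1-o(1)$, and then $z(u)$ is a relabeled table for $u$. Moreover $z(u)=z_0+\sum_iu_iv_i$ is affine in $u$, and it lies in $\mathcal D$ for all $u\in[-2,2]^D$.

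*Far strings give far tables.* Suppose $w$ is $\gamma$-far from $\mathcal P$. Compare a table for $u$ with a relabeled table for some $w'\in\mathcal P$. Say the relabeling moves $m$ cells of the plain subtable.

If $m\ge\gamma D/8$, then by Claim 9 it sends at least $m/50$ cells of $\Xi$ outside $\Xi$, where the first table has total mass $O(1/L)$. Otherwise, at least $\gamma D/8$ unmoved cells carry different bits in the two tables. In both cases the distance is $\Omega(\gamma)$.

It therefore suffices to simulate the transcript, up to error $o(1)$, using queries to $w$. The simulator draws the relabeling and the public coins itself.

*Heavy blocks.* Fix $t\le r+1$ and let $\tau$ be the transcript of the first $t$ rounds. Define the energy of a block $B$ by

$$\mathcal E_B(\tau)=\sum_{j=1}^n\sum_{i\in B}\langle a_j,v_i\rangle^2 .$$

The plain parts of the $v_i$ have disjoint supports, and their Fourier parts are orthogonal. Hence $\sum_{i\le D}\langle a_j,v_i\rangle^2=O(\epsilon^2/T^2)$ for each user.

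Let $J_t$ be the set of blocks whose expected energy under $d\tau$, given the first $t-1$ rounds, exceeds $1/(100\ell)$. Then $J_t$ is known before round $t$, and

$$|J_t|=O(\ell n\epsilon^2/T^2).$$

Call $\tau$ *typical* if $\mathcal E_B\le2/\ell$ for all $B\notin J_t$. Under any $z\in\mathcal D$, the signals of round $t$ are independent given the past. Each has density at most 18 relative to its law under $d\tau$. By Chernoff's bound, $\tau$ is typical except with probability $W2^{-L}$.

*The first round has no heavy blocks.* The Fourier part of $v_i$ is $1/(2L^3s^3)$ times the outer product of two zero-sum $\{0,\pm1\}$ vectors. In each of these vectors, pair the $+1$s with the $-1$s. Conditioned on where the unordered pairs are sent, the random relabeling gives them independent signs.

For a fixed $a$ with $\|a\|_\infty\le2\epsilon$, two applications of Khintchine's inequality now give

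$$\big(\mathrm E\langle a,v_i\rangle^{2L}\big)^{1/2L}=O(\epsilon/T^2).$$

Under $d\tau$ the $a_j$ do not depend on the relabeling. By Minkowski's inequality, the expected energy of a block in round one therefore has $L$th moment norm $O(\ell n\epsilon^2/T^4)=o(1/\ell)$. So $J_1=\emptyset$ except with probability $W2^{-L}$.

*Light blocks are invisible.* Fix a typical $\tau$ and a block $B\notin J_t$, and give all other coordinates any values in $[-2,2]$. For $u_B\in\{\pm1\}^\ell$, let $g(\zeta)$ be the value of $P_\tau$ when the block is set to $\zeta u_B$. Lemma 1 gives

$$|g(\zeta)|\le e^{144}g(\mathrm{Re}\,\zeta)\qquad(|\zeta|\le2).$$

The Taylor coefficients of $g$ of degree at most $L$ have the same expectation whether $u_B$ comes from a gadget or is uniform. By Cauchy's formula, the remaining coefficients sum to at most $O(2^{-L})$ times the average of $g(\mathrm{Re}\,\zeta)$ over $|\zeta|=2$.

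Let $P^{(m)}_\tau$ be zero on atypical $\tau$. On typical $\tau$, let it be $P_\tau$ averaged over the first $m$ blocks, using the gadget for blocks in $J_t$ and the uniform law for the others. Let $\kappa_m$ be the supremum of $\int P_\tau^{(m)}d\tau$ over values in $[-2,2]$ of the remaining coordinates. Then $\kappa_0\le1$, and the previous paragraph gives

$$\int\big|P_\tau^{(m)}-\mathrm E_{\text{gadget }m}P_\tau^{(m-1)}\big|\,d\tau\le O(2^{-L})\,\kappa_{m-1}.$$

By induction every $\kappa_m\le2$. Hence $P^{(W)}_\tau$ is within $O(W2^{-L})$ in $L_1$ of the true density of $\tau$. It depends on $w$ only through the symbols in $J_t$.

*The simulation.* Before round $t$, query $J_t$. Then sample that round from the conditional law induced by $P_\tau^{(W)}d\tau$. Averaged over the true past, this law is within twice the above error of the true conditional law. The total error is $O((r+1)W2^{-L})=o(1)$. Since $J_1$ is empty, only $r$ batches are used. ∎

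### 3.1 Hypothesis Testing under a Bounded Number of Rounds

**Lemma 3.** *For $2\le r\le\sqrt T$ there is a property $\mathcal P$ with $Q_r(\mathcal P,\gamma)=O(rL/\gamma)$ for all $\gamma$, and $Q_{r-1}(\mathcal P,1/10)=\Omega(W/(r^2L^2))$.*

*Proof.* Let $m$ be the largest power of two not exceeding $W/(100rL^2)$. The string holds $L$ separate stacks of $r-1$ arrays, each of length $m$. In each stack, the last array holds bits and every other array holds pointers into the next.

The remaining symbols, at least $W/2$ of them, are *checks*. A check holds one bit and one pointer into the first array of each stack. It is satisfied if its bit is the XOR of the $L$ bits at the ends of its pointer chains. Unused bits of a symbol are ignored.

Let $\mathcal P$ say that all checks are satisfied. Evaluating $O(1/\gamma)$ random checks takes $r$ batches. This is a tester, because a violated check is repaired by flipping its own bit.

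For the lower bound, take uniform permutations for the pointer arrays, and uniform final bits and check pointers. In the *yes* distribution the check bits are correct. In the *no* distribution they are uniform. By a union bound over the at most $2^{W/100}$ contents of the arrays, with high probability every content violates a quarter of the checks of a no-string. Such a string is $1/8$-far from $\mathcal P$.

Fix a deterministic algorithm with $r-1$ batches and $q\le m/(256r)$ queries. Under the no distribution, two events hold with high probability.

First, among any $h\le q$ checks, at most $hL/4$ of the pointers repeat an earlier one. Indeed, the failure probability is at most

$$\sum_{h\le q}W^h2^{hL}(h/m)^{hL/4}=o(1).$$

Second, each check has fewer than $L/2$ chains whose final bit is queried. Fix a check, and let $x_j$ be the position of one of its chains in array $j$. If $x_{r-1}$ is queried, there is a least $j$ such that $x_j$ is queried within the first $j$ batches. The pointer to $x_j$ was then not read in the first $j-1$ batches.

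Condition on those batches and on $x_1,\dots,x_{j-1}$ for all chains of the check. This fixes the first $j$ batches of queries. An unread pointer hits them with probability at most $q/(m-q)$, independently across stacks. So the number of such chains is dominated by $\mathrm{Bin}(rL,2q/m)$, which reaches $L/2$ with probability at most $2^{-L}$. A union bound over checks gives the second event.

When both events hold, every nonempty set of queried checks has an unqueried final bit that is used by exactly one of its chains. So, given the pointers, all queried bits are linearly independent functions of the final bits in the yes distribution. They are therefore uniform, as they are in the no distribution. The two transcripts are $o(1)$-close. ∎

**Theorem 4.** *There is a constant $\alpha_0>0$ such that for all large $T$ and $1\le r\le\sqrt T$, some label-invariant $H$ on $[T]\times[T]$ satisfies*

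$$N_{r+1}(H,\alpha)=\tilde O(rT^2/\epsilon^2)\ \text{ for every constant }\alpha>0,\qquad N_r(H,\alpha_0)=\tilde\Omega\big(T^4/(r^3\epsilon^2)\big).$$

*Proof.* For $r\ge2$, combine Theorem 2 with Lemma 3. For $r=1$, let $\mathcal P$ contain only the all-zero string. It is testable with $O(1/\gamma)$ queries in one batch and is not testable without queries. ∎

## 4 One Large Feature

Now $\mathcal X=[T]\times[k]$ with $k$ fixed and $T\ge2$, and $p(x)\in\mathbb R^k$ denotes row $x$. Implied constants may depend on $k$. Fix $0<\delta\le\alpha\le1$. Put $L=\lceil C_k\log(T/\delta)\rceil$ and $\Lambda=L^{10k}$, with $C_k$ sufficiently large.

For a set $S$ of rows, let $c_p$ be the mean row of $p$ over $S$, and define

$$\Sigma_p=\sum_{x\in S}(p(x)-c_p)(p(x)-c_p)^{\mathsf T},\qquad M_a(p)=\sum_{x\in S}p(x)^a\,(p(x)-c_p).$$

All three are zero if $S$ is empty. We call $p$ and $q$ **$\eta$-twins** if for some $S$:

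1. They agree outside $S$, all their entries on $S$ are at most $\eta$, and $c_p=c_q$.
2. With $\Sigma=\eta^2I+\Sigma_p+\Sigma_q$, we have $\|M_a(p)-M_a(q)\|_{\Sigma^{-1}}\le\eta^{|a|}$ whenever $1\le|a|<L$.

Let $\eta_H$ be the infimum of those $\eta$ for which some $p\in H$ has an $\eta$-twin that is $\alpha$-far from $H$, capped at 1. Note that $\eta_H\ge\alpha/(kT)$.

**Theorem 5.** *Let $H$ be nonempty and row-invariant, and suppose some table is $\alpha$-far from $H$. Then*

$$N_\infty(H,\alpha)\ge\frac{L^{-O(k)}}{\epsilon^2\eta_H^2},\qquad N_2(H,\alpha+\delta)\le\frac{L^{O(k)}}{\delta^2\epsilon^2\eta_H^2}.$$

### 4.1 Hypothesis Testing in Two Rounds

Let $h=\eta_H/\Lambda^2$ and $s=\delta h/L^2$. Each estimate below uses $O(1/(\epsilon s)^2)$ fresh users, and there are $O(L^k)$ estimates. The signals depend on $H$ only through $h$.

1. **Round one.** Obtain independent estimates $\hat p_0,\dots,\hat p_L$ of the table, each with covariance at most $s^2I$. Let $S$ be the set of rows where all entries of $\hat p_0$ are at most $h/2$. For a monomial $y^a=y_{j_1}\cdots y_{j_m}$, put $f_a(x)=\prod_{i=1}^m\hat p_i(x,j_i)$.

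2. **Round two.** Estimate $\sum_Sp(x)$, and call the result $|S|\hat c$. Estimate each $\sum_Sf_a(x)p(x)$, and subtract $\hat c\sum_Sf_a(x)$ to get $\hat M_a$.

3. **Decision.** Accept if some $p\in H$ is *consistent*, meaning that for all $1\le|a|<L$,
$$\|p-\hat p_0\|_\infty\le\frac{\delta h}L,\qquad |S|\,\|c_p-\hat c\|_1\le h,\qquad\|M_a(p)-\hat M_a\|_{(h^2I+\Sigma_p)^{-1}}\le(\Lambda h)^{|a|}.$$

*Proof of the upper bound.* We first show that the true table $p$ is consistent with probability at least $2/3$. Hoeffding's inequality gives the first two conditions. It also gives $|f_a|\le(2h)^{|a|}$ on $S$, and

$$\hat M_a-M_a(p)=\sum_S\big(f_a(x)-p(x)^a\big)(p(x)-c_p)+O\big(h(2h)^{|a|}\big).$$

Given $S$, the vector $f_a$ has mean $(p(x)^a)_x$. By the Schur product theorem, its second moment matrix is at most the entrywise product of the matrices $p_{j_i}p_{j_i}^{\mathsf T}+s^2I$, where $p_j$ is column $j$ on $S$. So its covariance is at most $(2h^2)^{|a|}I$, and the sum above has covariance at most $(2h^2)^{|a|}\Sigma_p$. Chebyshev's inequality and a union bound give the third condition.

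Now suppose the true table $q$ and some $p\in H$ are both consistent. There are at most $4/h$ rows outside $S$, so $p$ and $q$ differ there by $O(\delta/L)$ in $L_1$.

Form $q'$ by copying $p$ outside $S$ and moving entries of $q$ on $S$ toward those of $p$ until the column sums agree. The change on $S$ has $L_1$-norm at most $\min\{2h,O(\delta/L)\}$. Hence

$$d_{\rm TV}(q,q')\le\delta,\qquad \|M_a(q')-M_a(q)\|=O(|a|h^{|a|+1}),\qquad\Sigma_q\preceq2\Sigma_{q'}+O(h^2)I.$$

So $p$ and $q'$ are $O(\Lambda h)$-twins. This scale is below $\eta_H$, so $q'$ is not $\alpha$-far from $H$, and $q$ is not $(\alpha+\delta)$-far. ∎

### 4.2 Hypothesis Testing under Full Interaction

If $\eta_H=1$, the lower bound follows from Lemma 1. Otherwise, take $\eta$-twins $p\in H$ and $q$, with $q$ being $\alpha$-far from $H$ and $\eta=2\eta_H$. Let $S$, $c=c_p$ and $\Sigma$ be as in the definition. Put

$$b=\Lambda^4\eta,\qquad\sigma=\Lambda^4b,$$

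and suppose $n\epsilon^2\le1/(\Lambda\sigma^2)$. A public random permutation of the rows makes $A$ row-symmetric without harming the tester. We show that $|A(p)-A(q)|=O(1/L)$, which proves the bound. By Lemma 1 we may assume $\sigma\le1/L$ and $|S|>\Lambda^4$.

The plan is to plant a few unusual rows in both tables until their moments agree, and to show that the planting goes unnoticed.

**Functionals.** Write rows as $c+y$, with $y$ in an orthonormal eigenbasis of $\Sigma$. Let the eigenvalues be $R_1^2\ge\dots\ge R_k^2\ge\eta^2$. Then $R_1=O(\min\{\sqrt\eta,\eta\sqrt{|S|}\})$. Let $E_j$ be the span of the first $j$ axes, and let $j(a)$ be the last axis occurring in $y^a$.

We view signed measures on the box $[-b,b]^k$ as functionals on polynomials of degree at most $L$. Their norm $\|\cdot\|$ is dual to the supremum norm on the box.

Claim 10 provides a symmetric grid of $O(L^{2k})$ points in the box. It also provides a *bank* of at most $\Lambda^3$ points. By moving these points, we can change the sum of their point masses by any functional $d$ with $d(1)=0$ and $\|d\|\le2\Lambda^2$. We call $d$ the *load*.

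Reserve rows of $S$ for the bank and call the other $N$ rows of $S$ *free*. A *configuration* is a real table that:

- equals $p$ outside $S$ and has its rows on $S$ in $c+[-b,b]^k$;
- has a load $d$ with $\|d\|\le\Lambda^2$;
- is within $L_1$-distance $1/200$ of the simplex.

Its *state* is the functional $d+\sum_{\text{free }x}\delta_{y(x)}$.

**Lemma 6.** *Two configurations with the same state have values of $A$ that differ by at most $1/T$.*

*Proof.* Change the free rows one at a time, adjusting the load to keep the state fixed. The required adjustments have norm at most 2. Apply Steinitz's lemma to them after subtracting their mean. This gives an order in which the load never exceeds $\Lambda^2+O(L^k)$.

Total mass is constant along the way, and the negative entries total at most $1/100+O(\Lambda^3b)$ in absolute value. So every table is within $1/20$ of the simplex.

One step changes a set $I$ of at most $\Lambda^3+1$ rows and preserves $\sum_Iy(x)^a$ for all $|a|\le L$. For the table on either side of the step, replace these rows by $c+\zeta y(x)$. Lemma 1 gives $|A|=O(1)$ for $|\zeta|\le2$.

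The coefficient of $\zeta^m$ is a polynomial of degree $m$, symmetric in the vectors $y(x)$. By the classical theorem on multisymmetric polynomials, it is a function of their power sums of degree at most $m$. So the coefficients up to degree $L$ agree, and Cauchy's estimate bounds the step by $O(2^{-L})$. There are at most $T$ steps. ∎

For each state $\mu$, let $F(\mu)$ be the value of $A$ at some fixed configuration with that state.

**Regular measures.** Take the measure $\sum_S\delta_{p(x)-c}$ and scale it to mass $N-2k$. By Carathéodory's theorem, reweight it to have $O(L^k)$ atoms without changing the functional. Then add unit atoms at $\pm\eta$ on each axis. Call the result $\mu_p$, and define $\mu_q$ likewise. Both have mean zero.

The twin condition for $|a|=1$ gives $|v^{\mathsf T}(\Sigma_p-\Sigma_q)v|\le\sqrt k\,\eta\|v\|\|v\|_\Sigma$. Hence $\Sigma\preceq4\Sigma_p+O(\eta^2)I$, and likewise for $q$. So the second moment matrices of $\mu_p$ and $\mu_q$ are within constant factors of $\Sigma$.

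Overwriting $O(\Lambda^3)$ rows of $p$ produces a configuration with state $\mu_p$. The load it needs has norm $O(\Lambda^3L^2\eta/b)\le1$, by Markov's inequality. Lemma 1 therefore gives

$$F(\mu_p)=A(p)+O(1/\Lambda),\qquad F(\mu_q)=A(q)+O(1/\Lambda).\tag{1}$$

Fix a *base* $\mu^0\in\{\mu_p,\mu_q\}$. Call a measure of mass $N$ *regular* if its first moment is $O(\Lambda b)$ and it arises from $\mu^0$ by multiplying the weights by $1+O(1/\Lambda)$ and adding mass $O(R_1/b)$ on the grid. Coinciding atoms are kept distinct. The implied constants are enlarged only boundedly many times below, because our induction has depth $k$.

Round a regular $\mu$ to integer weights and put the error in the bank. This gives a configuration, since its total mass is $1+O(\Lambda b)$ and its negative entries total $O(R_1+\Lambda^3b)$. Changing only the load and applying Lemma 1, we get

$$F(\mu+d)=F(\mu)+O(1/\Lambda)\qquad\text{if }d(1)=0,\ \|d\|\le\Lambda^2/2.\tag{2}$$

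Let $V$ be the set of atoms of $\mu^0$, let $\Sigma_0$ be its second moment matrix, and let $\nu=\mu^0/N$. Define the *tilt*

$$\psi_t(v)=\mu^0(v)\,\langle v,\Sigma_0^{-1}t\rangle,\qquad v\in V.$$

It has mass zero and first moment $t$. For $t\in E_r$, it changes each weight by a relative amount $O(\|t\|/R_r)$. The signed measure $\lambda_t=\nu+\psi_t$ has mass 1 and mean $t$, and

$$\sum_v\lambda_t(v)^2/\nu(v)=1+N\|t\|^2_{\Sigma_0^{-1}}.\tag{3}$$

The next lemma is proved in Appendix B.

**Lemma 7 (screening).** *Let $\nu$ be a fully supported distribution on $V$, let $\lambda\in\mathbb R^V$ sum to 1, and let $|V|,M\le T$. Call $\lambda$ and the unit vectors $e_v$ "values". For $s=(s_1,\dots,s_M)$, where each $s_i\in\mathbb R^V$ sums to 1, let*

$$G_\omega(s)=\exp\Big(g_\omega(s)-\tfrac12\Big\|\sum_iB_{\omega,i}(s_i-\nu)\Big\|^2\Big).$$

*Here $g_\omega$ is affine, and the $B_{\omega,i}$ are linear with $\|B_{\omega,i}(\phi-\nu)\|\le1/L$ for every value $\phi$.*

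*Assume $|\int G_\omega(s)\,d\omega-1|\le2/T$ whenever all $s_i$ are unit vectors, apart from at most two of the form $e_u+K(\phi-e_u)$ with $\phi$ a value and $|K|\le L$.*

*Let $Z=\mathrm E\,G_\omega(s)$ for unit vectors $s_i$ drawn independently from $\nu$. Let $\bar Z$ be the same expectation after a uniformly chosen $s_i$ is replaced by $\lambda$. Then*

$$\int|\bar Z-Z|\,d\omega=O\big(|V|^2\sqrt{\chi/M}\big),\qquad\chi=\sum_v\lambda(v)^2/\nu(v).$$

Call axis $r$ *active* if $R_r\ge\Lambda^2b$.

**Lemma 8.** *For every active $r$ and regular $\mu$:*

*$(\mathrm T_r)$ If $t\in E_r$ and $\|t\|\le\Lambda b$, then $F(\mu+\psi_t)=F(\mu)+O(1/L)$.*

*$(\mathrm P_r)$ If $\rho$ is a nonnegative mean-zero measure on the grid points of $E_r$, with mass $|\rho|\le R_r/(\Lambda b)$, then $F(\mu+\rho-|\rho|\nu)=F(\mu)+O(1/L)$.*

We call the operation in $(\mathrm P_r)$ *planting* $\rho$.

*Proof.* We first note how planting cancels a discrepancy. Let $\Delta_j$ be a signed measure on the grid points of $E_j$ that annihilates affine functions. Add the reflection of its positive part to both its positive and negative parts. This writes $\Delta_j=\rho_j^+-\rho_j^-$, where both measures have mean zero and mass equal to the total variation of $\Delta_j$. Planting $\rho_j^-$ in $\mu$ and $\rho_j^+$ in a measure $\mu'$ with the same base subtracts $\Delta_j$ from $\mu-\mu'$.

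*Step 1: $(\mathrm P_1),\dots,(\mathrm P_{r-1})$ imply $(\mathrm T_r)$.* By Cauchy–Schwarz, for $|a|\ge2$,

$$|\psi_t(y^a)|\le O(\eta)^{|a|-1}R_{j(a)}\cdot\Lambda b/R_r .$$

Claim 10 writes $\psi_t$ as its linear part, which has norm $O(L^2\Lambda)$, plus $\sum_j\Delta_j$. Here $\Delta_j$ has total variation at most $R_j/(\Lambda^2R_r)$. Cancel the $\Delta_j$ with $j<r$ by planting in $\mu+\psi_t$ and in $\mu$. What remains has norm $O(L^2\Lambda)$, so (2) applies.

*Step 2: $(\mathrm T_r)$ implies $(\mathrm P_r)$.* Let $t_j$ be $b$ times the $j$th axis vector. With $\xi$ a standard Gaussian vector, define the noise

$$\mathcal N=L^2\Big(\sum_{v\in V}\xi_v(e_v-\nu)+\sum_{j\le r}\xi_j\psi_{t_j}\Big).$$

Put $F_r(\mu)=\mathrm E[F(\mu-\mathcal N);\ \|\xi\|_\infty\le L]$. By $(\mathrm T_r)$ and (2), $F_r=F+O(1/L)$ on regular measures. We claim that for each grid point $t\in E_r$,

$$|F_r(\mu+\delta_t-\lambda_t)-F_r(\mu)|=O(|V|^2\,b/R_r).\tag{4}$$

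Let $M=\lfloor N/16\rfloor$. Given signed measures $s_1,\dots,s_M$ on $V$, each of mass 1, run the following experiment.

1. Observe $Y=\sum_is_i+\mathcal N$. If the negative part of $\mu-Y$ has mass above $\Lambda$, reject.
2. Otherwise, round $\mu-Y$ to a nonnegative integer measure of mass $N-M$ on the same atoms, with error $O(\Lambda)$. Use it to fill the last $N-M$ free rows, and load the bank with the error.
3. For $i\le M$, set free row $i$ to $c$ plus the mean of $s_i$. Run the protocol on the resulting table $z$.

For fixed $Y$, the table $z$ is affine in $s$. Replace the protocol's likelihood by the Gaussian mixture of Claim 11, multiply by the density of $Y$, and include $Y$ in $\omega$. The result has the form required by Lemma 7, with $\lambda=\lambda_t$. The observation $Y$ contributes $O(L^{-2})$ to $\|B_{\omega,i}(\phi-\nu)\|$, and the protocol contributes $O(\sqrt L\,b/\sigma)$.

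We check the normalization for the vectors $s$ named in Lemma 7. The rows of $z$ on $S$ have the first moment of $\mu-\mathcal N$. Negative entries occur only in the bank, at the two exceptional rows, at grid atoms and at the $2k$ added atoms. At these atoms the multiplicities are those of $\mu-\mathcal N$, up to a total of $O(\Lambda)$. So $z$ is within $1/400+\Lambda b\|\xi\|$ of the simplex.

If $\|\xi\|\le1/(20\Lambda b)$, then $z\in\mathcal D$ and the mixture has mass in $[1,1+1/T]$. Otherwise Claim 11 bounds its mass by $e^{\|\xi\|^2/10}$. Since $1/(\Lambda b)\ge\Lambda^3$, this range contributes less than $1/T$. So Lemma 7 applies.

Now draw the $s_i$ from $\nu$, with or without one replacement by $\lambda_t$. Except with probability $O(1/T)$, we have $\|\xi\|_\infty\le L$ and each atom $v$ is drawn at most $\mu^0(v)/2+L$ times. Then the first step of the experiment does not reject, and $z$ is a configuration.

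Its state is $\mu-\mathcal N$ without the replacement and $\mu+\delta_t-\lambda_t-\mathcal N$ with it. By Lemma 6, the two acceptance probabilities equal the two terms of (4), up to $O(1/T)$. Lemma 7 and (3) now give (4), because $N^{-1/2}=O(b/R_r)$.

To finish, round $\rho$ down to integer weights and apply (4) once per unit of mass. All intermediate measures are regular, and the total change is $O(|V|^2/\Lambda)$. The result differs from $\mu+\rho-|\rho|\nu$ by a tilt $\psi_{t'}$ with $t'\in E_r$ and $\|t'\|=O(L^{2k}b)$, plus a functional of norm $O(L^{2k})$. Remove these using $(\mathrm T_r)$ and (2). ∎

*Proof of the lower bound.* Let $\Delta=\mu_p-\mu_q$, which annihilates affine functions. In a monomial $y^a$, keep one factor $y_{j(a)}$ and expand the others in the original, uncentered coordinates. The twin condition then gives

$$|\Delta(y^a)|\le O(\eta)^{|a|-1}R_{j(a)}.$$

By Claim 10, $\Delta=\sum_{j\text{ active}}(\rho_j^+-\rho_j^-)+d$, where $|\rho_j^\pm|\le R_j/(\Lambda^3b)$ and $\|d\|\le1$.

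Put $K=\sum_j|\rho_j^+|$ and $\kappa=1/(1+K/N)$. Plant each $\kappa\rho_j^-$ in $\mu_p$ and each $\kappa\rho_j^+$ in $\mu_q$. The two resulting measures differ by

$$(1-\kappa K/N)\Delta-\kappa(\Delta-d)=\kappa d.$$

Lemma 8, (2) and (1) give $|A(p)-A(q)|=O(1/L)$. This completes the proof of Theorem 5. ∎

**Open Problems.** The hypotheses in Theorem 4 are engineered. Does a familiar one, such as low rank, need many rounds? Can the factor $\delta^{-2}$ in Theorem 5 be removed when $T$ is large? What is the right overhead when $k$ grows with $T$?

## A Additional Claims

**Claim 9.** *The gadgets of Section 3 exist. There is also a set $\Xi$ of $2D$ cells of the plain subtable such that every relabeling moving $m\ge TL$ cells of that subtable sends at least $m/50$ cells of $\Xi$ outside $\Xi$.*

*Proof.* Encode a symbol $w\in\mathbb F_2^{L^2}$ as $Gw+G'z$, with $z\in\mathbb F_2^{L^2}$ uniform. Choose the $\ell\times L^2$ matrices $G,G'$ at random. Some $L$ rows of $G'$ are dependent with probability at most $(\ell+1)^L2^{-L^2}$. Some nonzero $(w,z)$ has an image of weight below $\ell/4$ with probability at most $2^{2L^2}e^{-\ell/8}$. Both probabilities are $o(1)$.

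For $\Xi$, include each cell independently with probability $2D/s^2\approx1/4$. A relabeling moving $m$ cells has at least $m/3$ disjoint pairs consisting of a cell and its image. Each pair independently has its first cell in $\Xi$ and its second outside with probability at least $1/6$. So the relabeling fails with probability $e^{-\Omega(m)}$. This survives a union bound over the $(T!)^2$ relabelings, as well as conditioning on $|\Xi|=2D$. ∎

**Claim 10.** *In the setting of Section 4.2 there is a symmetric grid of $g=O(L^{2k})$ points for which the following hold.*

*(a) Suppose $\Delta$ annihilates affine functions and $|\Delta(y^a)|\le\beta\,O(\eta)^{|a|-1}R_{j(a)}$. Then $\Delta=\sum_j\Delta_j$, where $\Delta_j$ is a signed measure on the grid points of $E_j$ that annihilates affine functions and has total variation at most $\beta R_j/(\Lambda^3b)$.*

*(b) The bank exists, with positions depending measurably on the load.*

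*Proof.* Take the interior points of a lattice containing 0 whose mesh divides $b$ and is a small constant times $b/L^2$. By Markov's inequality, the supremum of a polynomial on the box is at most twice its maximum on the grid. The same holds within each $E_j$.

(a) Let $\Delta_j$ agree with $\Delta$ on monomials with $j(a)=j$ and vanish on the others. Then $\Delta_j(f)$ depends only on $f|_{E_j}$. If this restriction is bounded by 1 on the box, its coefficient of $y^a$ is at most $(L^2/b)^{|a|}/a!$. Summing over $|a|\ge2$ gives $|\Delta_j(f)|=O(\beta L^4\eta R_j/b^2)$. The Hahn–Banach theorem gives the measure.

(b) Move the grid points $t_i$ by vectors $e_i$, and put

$$\Psi(e)(f)=\sum_i\big(f(t_i+e_i)-f(t_i)\big).$$

We have $\sup|f-f(0)|\le O(b)\sum_i\|\nabla f(t_i)\|$. By duality, every $d$ with $d(1)=0$ equals $\Psi'(0)e$ for some $e$ with $\max\|e_i\|=O(b\|d\|)$.

On $\max\|e_i\|\le\rho$, the map $\Psi-\Psi'(0)$ has Lipschitz constant $O(gL^4\rho/b^2)$. Take $\rho$ to be a small constant times $b/(gL^4)$. Then solving the linear equation for the current residual halves the residual. Iterating, with measurable choices, attains every $d$ of norm up to $\Omega(1/(gL^4))$. Use $O(\Lambda^2gL^4)$ copies of the grid and divide the load equally among them. ∎

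**Claim 11.** *In the setting of Section 4.2 there are functions*

$$G_{\tau,x}(z)=\exp\Big(g_{\tau,x}(z)-K'\sum_j\langle a_j,z\rangle^2\Big),\qquad x\in(0,\infty)^n,$$

*with $g_{\tau,x}$ affine and $0<K'=O(L)$, such that*

$$P_\tau(z)\le\int G_{\tau,x}(z)\,dx\le(1+1/T)P_\tau(z)\quad\text{for }z\in\mathcal D.$$

*For every real $z$, $\iint G_{\tau,x}(z)\,dx\,d\tau\le\exp(O(\|z\|_1^2/\sigma^2))$.*

*Proof.* Let $K$ be a large constant times $\log(T/\sigma)$, so $K=O(L)$. Define

$$u(y)=\int_0^\infty x\sqrt{K/2\pi}\,e^{-K(x-1-y)^2/2}dx,\qquad\beta=u(0)/u'(0)\le21/20.$$

The function $u''$ is a Gaussian density centered at $-1$. So for $y\ge-5/6$, Taylor's theorem gives

$$0\le u(\beta y)/u(0)-(1+y)\le O\big(y^2\sqrt Ke^{-K/128}\big).$$

Replace each factor $1+\langle a_j,z\rangle$ by $u(\beta\langle a_j,z\rangle)/u(0)$, and let $G$ be the product of the integrands. Since $n\epsilon^2\le\sigma^{-2}$, the first assertion follows.

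The same estimate gives the second assertion when $\epsilon\|z\|_1\le1/4$. Otherwise, each new factor is at most $1+O(\epsilon\|z\|_1)\le\exp(O(\epsilon^2\|z\|_1^2))$. ∎

**Claim 12.** *Let $\zeta$ be a standard Gaussian vector and $\theta_l(\zeta)=\langle\zeta,d_l\rangle$ for $l\le M\le T$, where $\|d_l\|\le2/L$. Let $\mathcal K=\{\|\theta\|_\infty\le\pi/2\}$. Then*

$$\mathrm E\Big[\prod|\cos\theta_l|;\ \mathcal K^c\Big]\le\frac1T\,\mathrm E\Big[\prod\cos\theta_l;\ \mathcal K\Big].$$

*Proof.* Let $\Phi(x)=\prod\cos x_l$ on $[-\pi/2,\pi/2]^M$ and $\Phi=0$ elsewhere. Put $I(v)=\mathrm E\,\Phi(\theta-v)$, an even function. We must show that the sum of $I(v)$ over nonzero $v\in\pi\mathbb Z^M$ is at most $I(0)/T$.

We have $\Phi(x+y)\Phi(x-y)\le\Phi(x)^2\Phi(y)^2$. Prékopa–Leindler, applied to the integrands of $I(v)$ and $I(-v)$, therefore gives

$$I(v)\le I(0)\,\sup_u\Phi(\theta(u)-v)\,e^{-\|u\|^2/2}.$$

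The set $\mathcal C=\{\|\theta\|_\infty\le1/4\}$ is symmetric and has probability at least $1/2$. Hence $\Pr[\zeta\in u+\mathcal C]\ge\frac12e^{-\|u\|^2/2}$. With $\Phi^+(x)=\sup_{\|x'-x\|_\infty\le1/4}\Phi(x')$, it follows that

$$I(v)\le2I(0)\,\mathrm E\,\Phi^+(\theta-v).$$

The translates of $\Phi^+$ by $\pi\mathbb Z^M$ sum to at most 1. Indeed, in each coordinate at most two translates overlap, and where they do, both are at most $\sin\frac12$. Also, the translates with $v\ne0$ vanish when $\|\theta\|_\infty\le1$. So the required sum is at most $2I(0)\Pr[\|\theta\|_\infty>1]\le I(0)/T$. ∎

## B Missing Proofs

*Proof of Lemma 7.* We drop the subscript $\omega$. Let $Z_i$ and $Z_{ij}$ be defined like $Z$, with site $i$, or sites $i$ and $j$, set to $\lambda$. Then $\bar Z=M^{-1}\sum_iZ_i$. Put

$$\Gamma=M^{-2}\sum_{i\ne j}(Z_iZ_j-ZZ_{ij}).$$

Each of $Z,Z_i,Z_{ij}$ integrates to $1+O(1/T)$, so

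$$\int\frac{(\bar Z-Z)^2}Z\le\frac1{M^2}\sum_i\int\frac{Z_i^2}Z+\int\frac\Gamma Z+O(1/T).\tag{5}$$

By Cauchy–Schwarz, it suffices to bound the right side by $O(|V|^4\chi/M)$.

*Single-site ratios.* Let $s,s'$ be independent samples from $\nu^M$. Let $\mathbb P$ be the law of $(\omega,s,s')$ with density proportional to $G(s)G(s')/Z$. Let $r(s)$ be the largest factor, up or down, by which $G(s)$ changes when one site is set to another value.

If $s+\gamma$ is such a change at site $i$, then

$$G(s)\big(G(s+\gamma)/G(s)\big)^K=G(s+K\gamma)\,e^{(K^2-K)\|B_i\gamma\|^2/2}.$$

Taking $K=\pm L$ and integrating gives $\mathbb E\,r^L=O(T^2)$. Hence

$$\mathbb E\,r^8=O(1),\qquad\mathbb P[r>2]\le T^{-10}.\tag{6}$$

In particular $\int Z_i^2/Z=O(\mathbb E\,r^2)=O(1)$, so the first term of (5) is $O(1/M)$.

*Duplication.* The *pattern* of $(s,s')$ is the list of unordered pairs $\{s_l,s_l'\}$. It determines the midpoint $m=(s+s')/2$ and, up to sign, the vectors $d_l=B_l(s_l-s'_l)/\sqrt2$. We have

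$$G(s)G(s')=G(m)^2e^{-\|\sum d_l\|^2/2}=G(m)^2\,\mathrm E_\zeta e^{i\langle\zeta,\sum d_l\rangle}.$$

Averaging over the orders within the pairs gives $G(m)^2\,\mathcal W$, where $\mathcal W=\mathrm E_\zeta\prod_l\cos\langle\zeta,d_l\rangle$.

Let $o$ be a most likely atom, so $\nu(o)\ge1/|V|$. Let $U$ be the set of sites where $s_l=s_l'=e_o$. For $i\in U$ and $u\in V$, let $\gamma_{iu}$ be the shift $(\lambda+e_u)/2-e_o$ at site $i$. Put

$$\rho_{iu}=\frac{G(m+\gamma_{iu})^2}{G(m)^2},\qquad w_{iu}=\frac{B_i(\lambda-e_u)}{\sqrt2}.$$

The function $\log(G(\cdot+\gamma_{iu})/G(\cdot))$ is affine, and $s+\gamma_{iu}$ is the midpoint of two single-site changes of $s$. Hence $\rho_{iu}\le2r(s)r(s')$ for every $(s,s')$ with this pattern.

Both $Z_iZ_j$ and $ZZ_{ij}$ are expectations over two copies, with pairs $\{\lambda,e_u\}$ at site $i$ and $\{\lambda,e_v\}$ at site $j$. They differ only in the order of the pair at $j$. Use $\cos(x-y)-\cos(x+y)=2\sin x\sin y$, and assign each term to the pattern in which $i,j\in U$. This gives

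$$\Gamma=\frac2{M^2\nu(o)^4}\,\mathrm E_{\text{pattern}}\big[G(m)^2\,\mathcal S\big],$$

where

$$\mathcal S=\sum_{\substack{i\ne j\in U\\u,v\in V}}\nu(u)\nu(v)\rho_{iu}\rho_{jv}\,e^{-2\langle B_i\gamma_{iu},B_j\gamma_{jv}\rangle}\,\mathrm E_\zeta\Big[\sin\langle\zeta,w_{iu}\rangle\sin\langle\zeta,w_{jv}\rangle\prod_l\cos\langle\zeta,d_l\rangle\Big].$$

*Bounding $\mathcal S$.* Let $\bar\rho=\max\rho_{iu}$. Let $\Theta$ be the least nonnegative number with

$$\sum_{i,u}\nu(u)w_{iu}w_{iu}^{\mathsf T}\preceq\Theta\Big(I+\sum_ld_ld_l^{\mathsf T}\Big).$$

Let $\mathcal W_0$ be the part of $\mathcal W$ coming from the set $\mathcal K$ of Claim 12. By that claim, $\mathcal W_0\le2\mathcal W$, and the complement of $\mathcal K$ contributes $O(M\bar\rho^2\mathcal W_0)$ to $\mathcal S$.

On $\mathcal K$, the Gaussian density times the cosines is even and log-concave. Its potential has Hessian at least $I+\sum d_ld_l^{\mathsf T}$. Let $J$ be the second moment matrix of the odd functions $\sin\langle\zeta,w_{iu}\rangle$ under the normalized measure. Brascamp–Lieb and Cauchy–Schwarz give

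$$0\preceq J\preceq\Theta\,\mathrm{diag}(1/\nu(u)).$$

The matrix with entries $2\langle B_i\gamma_{iu},B_j\gamma_{jv}\rangle$ is positive semidefinite with diagonal at most 1. By the Schur product theorem, multiplying $J$ entrywise by any entrywise power of it preserves both bounds.

Expanding the exponential now shows that the sum over all $i,j\in U$, restricted to $\mathcal K$, is at most $e\,\Theta M\bar\rho^2\mathcal W_0$. The terms with $i=j$ total $O(M\bar\rho^2\mathcal W_0)$ in absolute value. Thus

$$\mathcal S\le O\big((1+\Theta)M\bar\rho^2\mathcal W\big).$$

Undoing the average over orders and using (6),

$$\int\frac\Gamma Z\le O\Big(\frac{|V|^4}M\Big)\mathbb E\big[(1+\Theta)r(s)^2r(s')^2\big]\le O\Big(\frac{|V|^4}M\Big)\sqrt{\mathbb E(1+\Theta)^2}.\tag{7}$$

*Bounding $\Theta$.* Always $\Theta\le M$. Let $C_l$ be the covariance of $B_l(e_v-\nu)$ for $v\sim\nu$. By Cauchy–Schwarz,

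$$\sum_u\nu(u)w_{iu}w_{iu}^{\mathsf T}\preceq\tfrac\chi2C_i.$$

Under $\mathbb P$ and given $\omega$, the copies $s$ and $s'$ are independent. Reveal their sites in order. When $r(s)\le2$, the law of $s_l$ given all other sites is at least $\nu/4$. So the law of $s_l$ given the earlier sites is at least $\nu/8$, unless the conditional probability of $r(s)>2$ exceeds $1/2$. By (6), this exception occurs for some $l$, in either copy, with probability $O(T^{-9})$.

Outside this event, $\mathbb E[d_ld_l^{\mathsf T}\mid\text{past}]\succeq C_l/64$ for all $l$. Apply the adapted matrix Chernoff bound to $X_l=Ld_ld_l^{\mathsf T}$, with $t=L$, in dimension at most $M|V|$. Except with probability $O(T^{-9})$, we get

$$\sum_lC_l\preceq128\Big(I+\sum_ld_ld_l^{\mathsf T}\Big),$$

and hence $\Theta\le64\chi$. Since $\chi\ge1$, it follows that $\mathbb E(1+\Theta)^2=O(\chi^2)$. Substituting in (7) and (5) proves the lemma. ∎
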